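# CANONICAL PRICES IN MEAN COST CYCLICAL GAMES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Pisaruk (1999) proved that every mean cost cyclical game on a digraph with $n$ vertices and integer arc costs $c$ has a canonical price function with bounded values and denominators at most $n$. We obtain such a function by rounding one fixed point of a continuous map of the permutahedron into itself. The argument also lowers the bound on the prices from $(n-1)(2\|c\|_\infty+1)$ to $2(n-1)\|c\|_\infty$, which is exact in the worst case. It is an existence proof and gives no bound on running time.

*AMS subject classification.* Primary: 91A43; secondary: 91A05.
*Key words.* Mean payoff games, potential transformations, fixed points, permutahedron.

**1. Introduction.** Consider a finite digraph $G=(V,E)$ on $n$ vertices, with loops allowed, and write $E(v)$ for the set of arcs with tail $v$. Every vertex $v$ carries a nonempty family $\mathcal F(v)$ of proper subsets of $E(v)$; in particular, $E(v)\neq\varnothing$. Every arc $(v,w)$ carries an integer *cost* $c(v,w)$. These data form a *game network*. Throughout, $C=\|c\|_\infty$ is the largest absolute value of a cost.

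In the *mean cost cyclical game*, two players, *Short* and *Long*, push a chip through $G$ forever. With the chip at $v$, Long names a set $A\in\mathcal F(v)$ of forbidden arcs, and Short sends the chip along an arc of $E(v)\setminus A$. If the chip visits $v_0,v_1,\dots$, then Short pays Long

$$\liminf_{k\to\infty}\frac1k\sum_{i=0}^{k-1}c(v_i,v_{i+1}).$$

When each vertex is controlled by one player alone, this is the mean payoff game of Ehrenfeucht and Mycielski (1979). For that game, Gurvich et al. (1988) showed that vertex prices can be chosen so that locally best moves are globally optimal. Karzanov and Lebedev (1993) allowed Long to forbid a prescribed number of arcs. Pisaruk (1999) treated general families $\mathcal F(v)$, with explicit bounds on the prices and their denominators. All three proofs analyze an algorithm. Pisaruk's combines a decomposition procedure, a price reduction procedure, dual games, and a recursive bisection on the values.

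The closest nonalgorithmic route goes through the discounted games of Shapley (1953); see Boros et al. (2013). Real canonical prices can also be read off from the invariant half-line theorem of Kohlberg (1980), which is stated for these games in Akian et al. (2012, §2.2). That theorem does not supply the bounds on size and denominators. Other short arguments have different conclusions. Björklund et al. (2004) prove that optimal stationary strategies exist, without constructing prices. The recursive algorithm of Ohlmann (2026) finds prices that certify the signs of the values in games without zero cycles.

We look for the prices inside a polytope that already lies within the required bounds, namely the convex hull of all orderings of $0,2C,\dots,2(n-1)C$. A fixed point in this polytope is automatically canonical, and rounding it takes care of the denominators. No induction, discounting, or prior knowledge of the game's values is needed. The one outside theorem used is Brouwer's, and a closing remark shows how to obtain Pisaruk's original bound without it.

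**2. The main theorem.** For $g:E\to\mathbb R$ and $v\in V$, put

$$\operatorname{ext}(v,g)=\max_{A\in\mathcal F(v)}\ \min_{a\in E(v)\setminus A}g(a).\tag{1}$$

We use two properties of this quantity.

(e1) It is continuous in $g$, and it equals $g(a)$ for some $a\in E(v)$.

(e2) If $\operatorname{ext}(v,g)=t$, then this remains true after any change of $g$ that keeps every valid inequality $g(a)\ge t$ or $g(a)\le t$, for $a\in E(v)$.

The first is clear from (1). The second holds because $\operatorname{ext}(v,g)=t$ says that $g\ge t$ throughout some set $E(v)\setminus A$, and that every such set contains an arc with $g\le t$.

A *price function* $p\in\mathbb R^V$ determines the *reduced costs* and the *local values*

$$c_p(v,w)=c(v,w)+p(v)-p(w),\qquad e_p(v)=\operatorname{ext}(v,c_p).$$

THEOREM 1. *Every game network with integer costs has a rational price function $p$ such that, for all arcs $(v,w)$,*

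(a) *$c_p(v,w)=e_p(v)$ implies $e_p(v)=e_p(w)$;*

(b) *$c_p(v,w)>e_p(v)$ implies $e_p(v)\le e_p(w)$;*

(c) *$c_p(v,w)<e_p(v)$ implies $e_p(v)\ge e_p(w)$;*

*and, for all vertices $v$,*

(d) *$0\le p(v)\le 2(n-1)C$, and $p(v)$ has denominator at most $n$.*

This is Theorem 1 of Pisaruk (1999), with $2(n-1)C$ in place of $(n-1)(2C+1)$. The proof occupies §§3 and 4. We call a price function *canonical* if it satisfies (a)–(c), and first recall why such a function solves the game.

COROLLARY 1. *If $p$ is canonical, the game started at $s$ has value $e_p(s)$. The following stationary rules are optimal for every $s$: at $v$, Long forbids a set attaining the maximum in (1) for $g=c_p$, and Short takes a nonforbidden arc of least reduced cost.*

PROOF. Under Long's rule, each move $(v,w)$ has $c_p(v,w)\ge e_p(v)$, so $e_p(w)\ge e_p(v)$ by (a) and (b). Hence all reduced costs along the play are at least $e_p(s)$. Under Short's rule they are all at most $e_p(s)$, by (a) and (c). The cost and the reduced cost of a path differ by a bounded amount, so they give the same payoff. □

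REMARK. Neither bound in (d) can be improved in general. In both examples below, each vertex has one leaving arc, so (a) forces every reduced cost to equal the mean cost of the unique cycle.

First take a path $v_1,\dots,v_n$ with arcs of cost $-C$, followed by a loop of cost $C$ at $v_n$. Then $p(v_1)-p(v_n)=2(n-1)C$.

Next take a cycle of length $n$ and total cost $1$. Consecutive prices differ by $1/n$ modulo $1$, so some price is congruent to a number in $(0,1/n]$. If rational, that price has denominator at least $n$.

**3. A ranking lemma.** The lemma of this section concerns an arbitrary continuous map and makes no reference to games. Its proof combines two classical devices: the projection argument for variational inequalities (Hartman and Stampacchia 1966) and the exchange argument behind the rearrangement inequality. Brouwer's theorem is used in its usual form: a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

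LEMMA 1. *Let $K>0$, and let $h:\mathbb R^V\to\mathbb R^V$ be continuous. There is a point $q\in[0,(n-1)K]^V$ with the following property, where $e=h(q)$. Whenever $e(v)<e(w)$, there is an integer $k$ such that*

$$q(w)\le (k-1)K\quad\text{and}\quad q(v)\ge kK.\tag{2}$$

PROOF. Call a bijection $r:V\to\{0,K,\dots,(n-1)K\}$ a *ranking*. Let $P$ be the convex hull of all rankings (a permutahedron), and let $\pi$ send each point of $\mathbb R^V$ to its nearest point in $P$. The map $\pi$ is continuous, and $\langle y-\pi(y),x-\pi(y)\rangle\le0$ for all $x\in P$. By Brouwer's theorem, some $q\in P$ satisfies $q=\pi(q-h(q))$. With $e=h(q)$, this gives $\langle e,x-q\rangle\ge0$ for all $x\in P$. Thus $q$ minimizes $\langle e,\cdot\rangle$ over $P$, and is therefore a convex combination of rankings that minimize it.

In a minimizing ranking $r$, a vertex with larger $e$ has smaller $r$, since otherwise exchanging the two ranks would decrease $\langle e,r\rangle$. Now let $e(v)<e(w)$, and let $k$ be the number of vertices $u$ with $e(u)\ge e(w)$. Every minimizing ranking gives these vertices the ranks $0,K,\dots,(k-1)K$. They include $w$ but not $v$. So (2) holds for every minimizing ranking, and hence for $q$. □

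**4. A canonical price function.** We now apply Lemma 1 to the local values. Keeping vertices of different values apart by a wide price gap is an idea found in Pisaruk (1999, §5); here the lemma creates all the gaps at once. The last step is the familiar rounding of a solution to a system of difference inequalities.

PROOF OF THEOREM 1. If $C=0$, take $p=0$. Otherwise apply Lemma 1 with $K=2C$ and $h(x)=e_x$, which is continuous by (e1). Let $q$ be the resulting point, and let $e=e_q$. Say that a price function $x$ *separates* $e$ if

$$e(v)<e(w)\quad\text{implies}\quad x(v)-x(w)\ge 2C.$$

By (2), $q$ separates $e$.

*Step 1: $|e(v)|\le C$ for all $v$.* Let $u$ be a vertex with the highest price $q(u)$. By separation, $e$ attains its minimum at $u$. Every arc leaving $u$ has $c_q\ge c\ge -C$, so $e(u)\ge -C$. Likewise, $e$ attains its maximum at a vertex with the lowest price, and every arc leaving that vertex has $c_q\le c\le C$.

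*Step 2: $q$ is canonical.* Let $x$ separate $e$, and let $(v,w)$ be an arc. By Step 1,

$$\begin{aligned}
e(v)<e(w)\quad&\text{implies}\quad c_x(v,w)\ge C\ge e(w)>e(v),\\
e(v)>e(w)\quad&\text{implies}\quad c_x(v,w)\le -C\le e(w)<e(v).
\end{aligned}\tag{3}$$

If $e_x=e$, then (3) is the contrapositive form of (a)–(c). So every $x$ that separates $e$ and has $e_x=e$ is canonical, and $q$ is one such function.

*Step 3: rounding.* By (e1), each vertex $u$ has a leaving arc with $c_q=e(u)$. Starting from $v$, follow such arcs until a vertex repeats. By (a), $e$ is constant along this walk, so we reach a simple cycle on which every arc has reduced cost $e(v)$. Prices cancel around a cycle, so $e(v)$ is the mean of at most $n$ integer costs. Its denominator $d(v)$, in lowest terms, is therefore at most $n$. Define

$$p(v)=\frac{\lfloor d(v)\,q(v)\rfloor}{d(v)}.$$

Then $\lfloor q(v)\rfloor\le p(v)\le q(v)$, so (d) holds. The bounds in (2) are integers, so they also hold for $p$, and $p$ separates $e$.

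By Step 2, it remains to show that $e_p=e$. We check the hypothesis of (e2) for an arc $(v,w)$, with $t=e(v)$. If $e(v)\ne e(w)$, then (3) places $c_q(v,w)$ and $c_p(v,w)$ strictly on the same side of $e(v)$. If $e(v)=e(w)$, then $d(v)=d(w)=d$, say, and $m=d\,(e(v)-c(v,w))$ is an integer. The inequality $c_q(v,w)\ge e(v)$ reads

$$d\,q(v)\ge d\,q(w)+m.$$

Taking floors gives $d\,p(v)\ge d\,p(w)+m$, that is, $c_p(v,w)\ge e(v)$. The same holds with $\le$ in place of $\ge$. Hence $e_p=e$. □

REMARK. For the original bound $(n-1)(2C+1)$, the contraction principle can replace Lemma 1. This variant borrows discounting from Shapley (1953), and it shortens price gaps in the spirit of Pisaruk's procedure *Reduce*.

Let $K=2C+1$ and $\epsilon>0$. By (1), the map $x\mapsto x-e_x$ is nonexpansive in the $l_\infty$-norm. Hence $x\mapsto(x-e_x)/(1+\epsilon)$ has a fixed point $x$, and $e_x=-\epsilon x$. Higher prices have lower local values, so $|e_x|\le C$ as in Step 1.

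Sort the prices $x(v)$, shorten to $K$ every gap between consecutive prices that exceeds $K$, and shift the lowest price to $0$. Call the result $y$, so that $y\in[0,(n-1)K]^V$. An arc spanning a shortened gap has reduced cost above $C$ for both $x$ and $y$, or below $-C$ for both. All other reduced costs are unchanged. Thus $e_y=e_x$ by (e2). Moreover, $e_y(w)-e_y(v)\ge\epsilon K$ implies $x(v)-x(w)\ge K$, and hence $y(v)-y(w)\ge K$.

Let $q$ be a limit point of $y$ as $\epsilon\to0$. By continuity, $e_q(v)<e_q(w)$ implies $q(v)-q(w)\ge 2C+1$. Steps 1–3 now apply to $q$, with the upper bound $(n-1)K$ in (d). The rounded function $p$ still separates $e_q$, because rounding lowers each price by less than $1$.
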